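# Universality of maximizers of the information divergence from an exponential family

Claude

*Autonomous unpublished manuscript*

***Abstract*—Maximizers of the information divergence from an exponential family are shown to be universal in the sense of real algebraic geometry. Every nonempty compact real algebraic set defined over the rationals is isomorphic to an open and closed part of the set of local maximizers of the multi-information of sufficiently many ternary variables. When all families with integer statistics and uniform reference measure are admitted, every nonempty compact semialgebraic set is homeomorphic to the set of global maximizers for a family that has no other critical measures. For these families, deciding whether the maximum reaches ln 3 is complete for the existential theory of the reals. The result on the multi-information rests on a Liouville-type theorem for subadditive functions on the square lattice.**

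## I. Introduction

Let $Z$ be a finite set and $f\colon Z\to\mathbb Z^d$. The *exponential family* $\mathcal E_f$ is the set of probability measures (pm's) on $Z$ that are proportional to $e^{\langle\vartheta,f\rangle}$ for some $\vartheta\in\mathbb R^d$. Thus, the statistics are integer and the reference measure is uniform throughout. The infimum of the information divergences $D(P\|Q)$ over $Q\in\mathcal E_f$ is written $D(P\|\mathcal E_f)$. Motivated by the infomax principle, Ay [3] proposed to

(A) maximize $D(P\|\mathcal E_f)$ over the pm's $P$ on $Z$.

The principal example is the family of product measures on a product set. The divergence from it is the *multi-information*
$$I(P)=\sum\nolimits_{i=1}^n H(P_i)-H(P),$$
where $H$ is the Shannon entropy and $P_1,\dots,P_n$ are the marginals of $P$.

Let $\mathcal K_f$ be the space of signed measures $u=u^+-u^-$ on $Z$ with $u(Z)=0$ and $\sum_z f(z)u(z)=0$. Let $\mathcal U_f$ be its subset given by $u^+(Z)=1$. With $0\ln0=0$, put $\overline D(u)=\sum_z u(z)\ln|u(z)|$. Rauh [11] related (A) to the problem to

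(B) maximize $\overline D(u)$ over $u\in\mathcal U_f$,

and Matúš and Rauh [9] matched the local maximizers and the critical measures of the two problems.

Much of the work on (A) asks what structure the maximizers must have. They have small supports [3] and satisfy explicit first order conditions [8], [9]. They form unions of polytopes for partition models [12], and so do the global maximizers of $I$ when its natural upper bound is attained [4]. The algorithms of [11] and [2] find them by solving polynomial systems, and a maximizer of $I$ with irrational probabilities appears in [11].

This work shows that sets of maximizers are as complicated as the first order conditions allow, already for the multi-information. Universality theorems of this type go back to Mnëv [10]; see [7] for Nash equilibria. The encoding of polynomials by elementary operations and the use of penalties below are standard. The main new step is to construct a curved family of local maximizers of $I$.

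Section II states the results and Section III gathers known facts. Subadditive functions are treated in Section IV and applied to the multi-information in Section V. The theorems are proved in Section VI, and Section VII works out a small example.

## II. Main results

A nonempty compact set $X\subset\mathbb R^k$ is called an *algebraic piece* if it is relatively open in the common zero set of finitely many polynomials with rational coefficients. A set $\Gamma$ of pm's *represents* a set $X$ if an affine mapping with rational coefficients sends $\Gamma$ homeomorphically onto $X$.

**Theorem 1.** *For every algebraic piece $X$ there exist $n$ and an open set $\mathcal V$ of pm's on $\{0,1,2\}^n$ such that the set $\Gamma$ of local maximizers of $I$ in $\mathcal V$ represents $X$. The pm's in $\Gamma$ have positive marginals, a common support and the same multi-information. The inverse mapping $X\to\Gamma$ is given by rational functions with rational coefficients and no poles on $X$.*

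The maximization is over all pm's on $\{0,1,2\}^n$, with no structural zeros. Conversely, a nonempty compact and relatively open set of local maximizers of $I$ with a common support is always an algebraic piece, see Remark 1. Hence, Theorem 1 determines these sets up to isomorphism.

**Corollary 1.** *Every real algebraic number field is generated by the probabilities of a strict local maximizer of $I$ on some $\{0,1,2\}^n$. Every connected closed smooth manifold is homeomorphic to a connected component of the set of local maximizers of $I$ on some $\{0,1,2\}^n$.*

The global maximizers of $I$ on $\{0,1,2\}^n$ are finite in number [4], so the restriction to local ones is necessary. The proof gives no explicit bound on $n$, and it leaves the case of binary variables open.

General families admit a global statement. A pm outside the closure $cl(\mathcal E_f)$ is *critical* in (A) if no one-sided directional derivative of $D(\cdot\|\mathcal E_f)$ at it is positive.

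**Theorem 2.** *Let a nonempty compact set $X\subset\mathbb R^k$ be a finite union of sets, each defined by finitely many non-strict polynomial inequalities with rational coefficients. There exists a family $\mathcal E_f$ for which the critical pm's, the local maximizers and the global maximizers in* (A) *form the same set, and this set represents $X$. The maximum equals $\ln3$.*

Every finite simplicial complex has a realization of this form. By triangulation [5, Ch. 9], all nonempty compact semialgebraic sets therefore occur up to homeomorphism.

The class $\exists\mathbb R$ consists of the decision problems that reduce in polynomial time to the real solvability of systems of polynomial equations and inequalities with integer coefficients. It contains NP.

**Theorem 3.** *Given the table of values of $f\colon Z\to\mathbb Z^d$, it is $\exists\mathbb R$-complete to decide whether the maximum in* (A) *is at least $\ln3$.*

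All three constructions start from the mutual information of two exchangeable bits, which vanishes exactly on a parabola. Its negative is easily written as $\overline D$ on a suitable kernel. Theorem 1 requires more, namely to write a sum of such negative terms as a multi-information while keeping the first order conditions along the whole curve. By duality, the only obstruction is a certain subadditive function on $\mathbb Z^2$. Lemma 3 shows that no such function exists.

## III. Preliminaries

This section recalls results on the problems (A) and (B), and reduces polynomials to squares. The support of a signed measure $u$ is $\mathsf s(u)$. Every rational subspace of $\{u\colon u(Z)=0\}$ equals $\mathcal K_f$ for some $f$. It is assumed that $\mathcal K_f\ne\{0\}$. The function $\overline D$ satisfies $\overline D(tu)=t\overline D(u)$ for real $t$ whenever $u(Z)=0$.

The closure $cl(\mathcal E_f)$ consists of the members of $\mathcal E_f$ conditioned on the preimages of the nonempty faces of the convex hull of $f(Z)$. For each pm $P$ it contains a unique $\Pi$ with $P-\Pi\in\mathcal K_f$, and $D(P\|\mathcal E_f)=D(P\|\Pi)$ [6]. Local maximizers are critical, and critical pm's satisfy [8]
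$$P(z)=\Pi(z)/\Pi(\mathsf s(P)),\qquad z\in \mathsf s(P).\tag{A$_1$}$$

The following facts are taken from [9, Section II and Lemma 3]. The mapping $u\mapsto u^+$ is a bijection from the global maximizers, local maximizers and critical measures in (B) onto the respective classes in (A). A critical $u\in\mathcal U_f$ satisfies, for $v\in\mathcal K_f$,
$$\overline D(v)\le v^+(Z)\,\overline D(u)\qquad\text{if } \mathsf s(v)\cap \mathsf s(u)=\emptyset,\tag{B$_0'$}$$
$$\sum\nolimits_{z\in \mathsf s(v)} v(z)\ln|u(z)|=v(\mathsf s(u^+))\,\overline D(u)\qquad\text{if } \mathsf s(v)\subseteq \mathsf s(u).\tag{B$_1$}$$
If $P\notin cl(\mathcal E_f)$ satisfies (A₁), then $P=u^+$ for some $u\in\mathcal U_f$ that satisfies (B₁) and
$$D(P\|\mathcal E_f)=\ln\bigl[1+e^{\overline D(u)}\bigr].\tag{1}$$
The maxima in (A) and (B) are related by the same formula.

**Lemma 1.** *The function $\overline D$ takes finitely many values at the measures satisfying* (B₁)*, and $D(\cdot\|\mathcal E_f)$ takes finitely many values at the pm's satisfying* (A₁).

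*Proof:* The elements of $\mathcal U_f$ with given signs form a relatively open rational polytope on which $\overline D$ is smooth. Condition (B₁) implies stationarity there. Stationarity means that $\prod_{z\in\mathsf s(u)}|u(z)|^{v(z)}=1$ for $v$ in an integer basis of the tangent space. These equations define a semialgebraic set, which is a finite union of connected smooth manifolds [5, Ch. 2]. On each of them $\overline D$ is constant. The second assertion follows from (1). ∎

*Remark 1.* For the multi-information, $\Pi$ is the product of the marginals of $P$. For pm's with a fixed support $S$, condition (A₁) is thus the polynomial system $P(z)\Pi(z')=P(z')\Pi(z)$, $z,z'\in S$. By Lemma 1 and continuity, its solutions close to a local maximizer have the same multi-information, so they are local maximizers too. This proves the converse stated after Theorem 1.

For $y\in\mathbb R^m$ let $y^2=(y_1^2,\dots,y_m^2)$. For $C\subseteq\mathbb R^{2m}$ let $Y(C)=\{y\colon (y,y^2)\in C\}$.

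**Lemma 2.** *Let $\delta>0$ and let $X$ be as in Theorem 1 or Theorem 2. There exist a rational polyhedron $C\subseteq\mathbb R^{2m}$, a rational $\varepsilon>0$ and a continuous mapping $\sigma\colon X\to Y(C)\cap(-\delta,\delta)^m$ whose first $k$ components are $\varepsilon x_1,\dots,\varepsilon x_k$. In the first case, $C$ is an affine space, $\sigma$ is polynomial with rational coefficients, and $\sigma(X)$ is relatively open in $Y(C)$. In the second case, $\sigma(X)=Y(C)$.*

*Proof:* Consider sequences of functions $\xi_1,\dots,\xi_m$ on $\mathbb R^k$ that begin with the coordinates, each later $\xi_j$ being a rational affine combination of the $\xi_i$ and $\xi_i^2$ with $i<j$. Since $2ab=(a+b)^2-a^2-b^2$, any finitely many rational polynomials occur in such a sequence. The recurrences, and the equations $\xi_j=0$ for the defining polynomials, are affine in $(\xi,\xi^2)$.

In the second case, admit also the steps $\xi_j=|\xi_i|$, expressed by $\xi_j^2=\xi_i^2$ and $\xi_j\ge0$. Maxima and minima are then available, so $X$ can be defined by the single condition $\xi_m\ge0$. In both cases take $\sigma=\varepsilon\xi$ with $\varepsilon$ small. ∎

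## IV. Subadditive functions

This section proves the identity on which Theorem 1 is based. Let $e_1,e_2$ be the unit vectors of $\mathbb Z^2$ and
$$T\psi(a)=\tfrac12\bigl[\psi(a+e_1)+\psi(a+e_2)\bigr].$$
Thus, $T^j\psi(a)=\mathsf E\,\psi(a+W_j)$, where $W_j$ is a sum of $j$ independent steps uniform on $\{e_1,e_2\}$.

**Lemma 3.** *If $\psi\colon\mathbb Z^2\to\mathbb R$ is subadditive, $\psi(0)=0$ and $(T-1)^2\psi\le0$ everywhere, then $\psi$ is linear.*

*Proof:* Subadditivity makes $\psi$ Lipschitz. The last assumption makes $j\mapsto T^j\psi(a)$ concave for every $a$.

Put $\phi(k)=\psi(k,k)$. The mean distance of $W_{2k}$ from $(k,k)$ is $O(\sqrt k)$. Hence, subadditivity and the concavity at $a=(-k,-k)$, $j=0,2k,4k$, give
$$0\le\phi(k)+\phi(-k)\le O(\sqrt k),\qquad k\ge1.$$
By Fekete's lemma, $\phi(k)/k$ and $\phi(-k)/k$ converge to their infima. The display shows that these are $\alpha$ and $-\alpha$ for some $\alpha$, and then that $0\le\phi(k)-\alpha k\le O(\sqrt k)$. After subtracting a linear function from $\psi$, it can be assumed that $\alpha=0$. Then $A_k=T^k\psi(0)$ is $O(\sqrt k)$.

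Let $v=(T-1)\psi$. The sequence $T^jv(a)$ is nonincreasing in $j$, and its first $k$ terms sum to $T^k\psi(a)-\psi(a)$. This sum is $O(\sqrt k)$ for fixed $a$, so the terms decrease to zero. By subadditivity the sum is at most $A_k$. Therefore,
$$0\le T^kv(a)\le A_k/k,\qquad a\in\mathbb Z^2,\ k\ge1.\tag{2}$$

Let $M_\tau$ be the sum of $v\ge0$ over the line $a_1+a_2=\tau$. Fix $b$ on this line and apply (2) with $2k$ steps at $a=b-(k,k)$. The point $b+(l,-l)$ receives the weight $4^{-k}\binom{2k}{k+l}$, which is asymptotic to $(\pi k)^{-1/2}$ for fixed $l$. By Fatou's lemma,
$$M_\tau\le\liminf_{k\to\infty}\sqrt{\pi k}\,\frac{A_{2k}}{2k}<\infty.\tag{3}$$

Since $T^jv\to0$, one has $v=\sum_{j\ge0}T^j(v-Tv)$, where $v-Tv\ge0$. Hence, $M_\tau$ is the sum of $v-Tv$ over the half-plane $a_1+a_2\ge\tau$. Being finite, it tends to zero as $\tau\to\infty$. All point probabilities of $W_j$ are $O(j^{-1/2})$, so $T^jv(0)=O(M_j\,j^{-1/2})=o(j^{-1/2})$. Summation gives $A_k=o(\sqrt k)$. Now (3) forces $M_\tau=0$ for all $\tau$, that is, $T\psi=\psi$.

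In particular, $\psi(e_1)+\psi(e_2)=0$. The two inequalities $\psi(a+e_i)\le\psi(a)+\psi(e_i)$ thus average to an equality. Both are tight, and $\psi$ is linear. ∎

For an integer $N\ge2$ let
$$\Delta=\{a\in\mathbb Z^2\colon a_1\ge-N,\ a_2\ge-N,\ a_1+a_2\le N\}.$$
Let $\Delta^*=\Delta\setminus\{0\}$, and let $\Delta^\circ$ be the part of $\Delta$ with $a_1+a_2\le N-2$. For a real function $r$ on $\Delta^*$ write $\bar r=\sum_a r(a)\,a$. The rational space $V=\{r\colon\bar r=0\}$ contains a strictly positive vector because $\pm e_1,\pm e_2\in\Delta$. It is therefore spanned by nonnegative integer vectors. Choose $K\ge2$ such that those with $\sum_a r(a)\le K$ span it. Let $\mathcal R$ be the set of nonzero, nonnegative integer vectors $r$ with $\sum_a r(a)\le K$ and $\bar r\in\Delta$.

**Lemma 4.** *For some $N$ there exist positive rationals $h_\lambda$, $\lambda\in\Delta^\circ$, and $c_r$, $r\in\mathcal R$, such that with $w=\sum_r c_r\,r$*
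$$\sum_{\lambda\in\Delta^\circ}h_\lambda\,(T-1)^2\psi(\lambda)=\sum_{a\in\Delta^*}w(a)\psi(a)-\sum_{r\in\mathcal R}c_r\,\psi(\bar r)\tag{4}$$
*for all $\psi\colon\Delta\to\mathbb R$ with $\psi(0)=0$.*

*Proof:* For such $\psi$ consider the inequalities
$$-(T-1)^2\psi(\lambda)\ge0,\quad\lambda\in\Delta^\circ,\qquad\quad\sum\nolimits_a r(a)\psi(a)-\psi(\bar r)\ge0,\quad r\in\mathcal R.\tag{5}$$
They include $\psi(a+b)\le\psi(a)+\psi(b)$ whenever $a,b,a+b\in\Delta$.

Suppose that (5) has a nonlinear solution $\psi_N$ for every $N$. Subtracting a linear function, arrange that $\psi_N(e_1)=\psi_N(e_2)=0$. Then $\psi_N(-e_i)\ge0$, and the values at adjacent points of $\Delta$ differ by at most $\psi_N(-e_1)+\psi_N(-e_2)$. This number cannot vanish, and it can be normalized to one. A subsequence of $\psi_N$ converges pointwise to a nonlinear function on $\mathbb Z^2$, which contradicts Lemma 3.

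Hence, for some $N$ all solutions of (5) are linear, and so they make every inequality tight. By Stiemke's theorem [13, Section 7.8], if finitely many rational linear forms can be simultaneously nonnegative only when all vanish, then a combination of them with positive rational coefficients is identically zero. This is (4). ∎

The objects of Lemma 4 are fixed from now on. Since $\mathcal R$ contains the unit vectors, $w$ is strictly positive.

## V. Multi-information

This section builds a curve of stationary measures and shows how to turn stationary measures into local maximizers.

Let $\mathcal H$ be the affine space of functions $\mu$ on $\Delta$ with $\mu(0)=1$ and $T\mu(a)=\mu(a)$ for $a_1+a_2<N$. It contains the constant $\mathbf 1$ and the curve
$$\mu_y(a)=(1+y)^{a_1}(1-y)^{a_2},\qquad|y|<1.$$
These are precisely its positive elements with $\ln\mu$ linear.

Given finitely many mappings $\eta_i$ from a finite set to $\{0,1,2\}$ and a strictly positive measure $p$ on that set, put
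$$L_z(p)=\ln p(z)-\sum\nolimits_i\ln p\bigl(\eta_i=\eta_i(z)\bigr).$$

**Lemma 5.** *There exist a finite set $S_0$, surjections $\eta_i\colon S_0\to\{0,1,2\}$, a number $\gamma>0$, and an injective rational affine mapping $\mu\mapsto p_\mu$ from $\mathcal H$ to the signed measures on $S_0$, such that $p_{\mathbf 1}$ is strictly positive and*

*(i) $p_\mu(S_0)$ and $p_\mu(\eta_i=0)$ do not depend on $\mu$.*

*Moreover, for $\mu$ close to $\mathbf 1$ the numbers $g_z=L_z(p_\mu)-L_z(p_{\mathbf 1})$ satisfy*

*(ii) $\sum_z p_\mu(z)\,g_z\le-\gamma\sum_z g_z^2$,*

*(iii) all $g_z$ vanish if and only if $\mu=\mu_y$ for some $y$.*

*Proof:* Let $\mu\in\mathcal H$. The function $\psi(a)=a_i\mu(a)$ has $(T-1)\psi(a)=\frac12\mu(a+e_i)$, so $(T-1)^2\psi=0$ on $\Delta^\circ$. By (4) for $i=1,2$, the vector $w\mu-\sum_r c_r\mu(\bar r)\,r$ belongs to $V$. It is linear in $\mu$ and vanishes at $\mu=\mathbf 1$. Expand it in a basis of $V$ chosen from $\mathcal R$. This provides rational affine functions $p_r$ of $\mu$, equal to $c_r$ at $\mu=\mathbf 1$, such that
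$$p_r=c_r\,\mu(\bar r)\ \text{ if }\bar r\ne0,\qquad\quad\sum\nolimits_r p_r\,r(a)=w(a)\mu(a),\quad a\in\Delta^*.\tag{6}$$

Take points $(r,l)$ with $r\in\mathcal R$ and $l\in\mathbb Z/K\mathbb Z$, and give $(r,l)$ the mass $p_r$. Two kinds of sets of these points are called *classes*. The first are
$$A_{a,l}=\{(r,l+j)\colon r\in\mathcal R,\ 1\le j\le r(a)\},\qquad a\in\Delta^*,\ l\in\mathbb Z/K\mathbb Z.$$
The second are the singletons $\{(r,l)\}$ with $\bar r=0$. By (6), the class $A_{a,l}$ has the mass $w(a)\mu(a)$, so the masses determine $\mu$. For fixed $a$, each point $(r,l')$ lies in exactly $r(a)$ of the classes $A_{a,l}$.

For every class $A$ add a new point $z_A$ of mass $\beta-p_\mu(A)$, where $\beta$ is a large rational constant. This defines $S_0$ and $p_\mu$. Let $\eta_A$ equal $1$ on $A$, $2$ at $z_A$, and $0$ elsewhere. Up to an additive constant, the total mass is
$$K\Bigl[\sum\nolimits_{\bar r\ne0}c_r\,\mu(\bar r)-\sum\nolimits_a w(a)\mu(a)\Bigr].$$
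This is constant by (4) with $\psi=\mu-\mathbf 1$. Since $p_\mu(\eta_A\ne0)=\beta$, assertion (i) follows.

By (i), the values $\eta_A(z)=0$ do not contribute to $g_z$. Hence, $g_z=0$ at the points $z_A$, and
$$g_{(r,l)}=\ln\mu(\bar r)-\sum\nolimits_a r(a)\ln\mu(a).\tag{7}$$
For $\bar r=0$, this holds because the singleton class cancels $\ln p_r$. The expressions (7) all vanish if and only if $\ln\mu$ is linear, which proves (iii).

By (6), (7) and (4) with $\psi=\mu\ln\mu$,
$$\sum\nolimits_z p_\mu(z)\,g_z=-K\sum\nolimits_\lambda h_\lambda\,(T-1)^2(\mu\ln\mu)(\lambda).$$
For $\lambda\in\Delta^\circ$, the numbers $Q_{ij}=\mu(\lambda+e_i+e_j)/(4\mu(\lambda))$ form a pm on $\{1,2\}^2$. Both its marginals are $R_i=\mu(\lambda+e_i)/(2\mu(\lambda))$. Expanding the logarithms gives
$$(T-1)^2(\mu\ln\mu)(\lambda)=\mu(\lambda)\,D(Q\|R\times R).$$
For $\mu$ near $\mathbf 1$, Pinsker's inequality bounds this from below by a positive constant times $\sum_{i,j}\ln^2\frac{Q_{ij}}{R_iR_j}$. The logarithms in this sum are the second differences of $\ln\mu$ at $\lambda$.

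A function on $\Delta$ that vanishes at $0$ and has zero second differences on $\Delta^\circ$ is linear. Therefore, each expression (7) is a fixed linear combination of the second differences of $\ln\mu$. This proves (ii). ∎

The next lemma shows that a rational reference measure and rational affine constraints can both be simulated by additional ternary variables.

**Lemma 6.** *Let $S$ be finite, let $\eta_i\colon S\to\{0,1,2\}$ be finitely many surjections, and let $\nu$ be a positive rational function on $S$. Put $g_z(P)=L_z(P)-\ln\nu(z)$. Let $\mathcal L$ be a rational affine space of signed measures of total mass one, and $\mathcal O$ a relatively open subset of $\mathcal L$ consisting of strictly positive pm's. Assume that for some $\gamma>0$*
$$\sum\nolimits_z P(z)\,g_z(P)\le-\gamma\,\|g(P)\|^2,\qquad P\in\mathcal O,\tag{8}$$
*and that $\Gamma_0=\{P\in\mathcal O\colon g(P)=0\}$ is nonempty and compact. Then there is an injective rational linear mapping $\iota$, sending pm's on $S$ to pm's on some $\{0,1,2\}^n$, such that $I$ is constant on $\iota\Gamma_0$ and strictly smaller on the rest of a neighborhood of $\iota\Gamma_0$. The pm's in $\iota\Gamma_0$ have positive marginals and a common support.*

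*Proof:* Among the signed measures of total mass one, describe $\mathcal L$ by a nonempty finite list of equations $\sum_z\alpha(z)P(z)=0$ with rational $|\alpha(z)|\le\frac16$. Choose a positive integer $M$ such that all the numbers $M\nu(z)/3$ and $M\nu(z)\alpha(z)$ are integers. Replace each $z$ by $M\nu(z)$ copies, obtaining a set $S'$. Let $\iota$ divide the mass of $z$ equally among its copies. The mappings $\eta_i$ lift to $S'$.

Consider all mappings $\zeta\colon S'\to\{0,1,2\}$ that, for some $\alpha$ in the list and every $z$, take the three values on the fractions
$$\tfrac13+\alpha(z),\qquad\tfrac13-\alpha(z),\qquad\tfrac13$$
of the copies of $z$. They separate the points of $S'$, and they are uniformly distributed under each element of $\iota\mathcal L$.

Conversely, suppose they are all uniformly distributed under a signed measure of total mass one. Exchanging the values of a suitable $\zeta$ at two copies of $z$ shows that these copies have equal masses. The equations of $\mathcal L$ follow, so the measure is in $\iota\mathcal L$. By Pinsker's inequality, there is thus $c>0$ such that every pm $P'$ on $S'$ satisfies
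$$\sum\nolimits_\zeta\bigl[\ln3-H(\zeta)\bigr]\ge c\rho^2,\tag{9}$$
where the entropies refer to $P'$ and $\rho$ is the Euclidean distance of $P'$ from $\iota\mathcal L$.

Let $\Phi(P')=\sum_iH(\eta_i)-H(P')+\ln M$. For $P\in\mathcal O$, the value $\Phi(\iota P)$ is the left-hand side of (8). The partial derivative of $\Phi$ at $\iota P$ with respect to a copy of $z$ is $g_z(P)$, up to a constant independent of $z$. The Hessian of $\Phi$ is bounded near the compact set $\iota\Gamma_0$. If $P'$ is close to this set and $\iota P$ is the nearest point of $\iota\mathcal L$, then $P\in\mathcal O$, and Taylor's formula gives a constant $c'$ with
$$\Phi(P')\le-\gamma\|g(P)\|^2+c'\|g(P)\|\,\rho+c'\rho^2.\tag{10}$$

Embed $S'$ into $\{0,1,2\}^n$, using as coordinates each $\eta_i$ once and each $\zeta$ repeatedly, $J$ times. Let $I_0$ be the resulting constant value of $I$ on $\iota\Gamma_0$. By (9) and (10), for large $J$
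$$I(P')-I_0=\Phi(P')-J\sum\nolimits_\zeta\bigl[\ln3-H(\zeta)\bigr]\le-\tfrac\gamma2\|g(P)\|^2-\rho^2.$$
This proves the assertion among the pm's concentrated on $S'$.

Any other pm near $\iota\Gamma_0$ has the form $Q=(1-t)P'+tP''$, where $P'$ is as above, $P''(S')=0$ and $t>0$ is small. Every coordinate takes all three values on $S'$, so the marginals are bounded away from zero and their entropies are Lipschitz. Since $H(Q)\ge(1-t)H(P')-t\ln t$,
$$I(Q)\le I(P')+O(t)+t\ln t<I_0.$$
∎

## VI. Proofs of the main results

*Proof of Theorem 1:* Let $\mathcal N\subset\mathcal H$ be an open neighborhood of $\mathbf 1$ on which $p_\mu$ is strictly positive and Lemma 5 applies. Choose $\delta$ such that $\mu_y\in\mathcal N$ for $|y|<\delta$, and take $m$, $C$ and $\sigma$ from Lemma 2. The affine functions
$$y(\mu)=\mu(e_1)-1,\qquad q(\mu)=1-\mu(e_1+e_2)$$
take the values $y$ and $y^2$ at $\mu_y$.

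Let $S$ be the disjoint union of $m$ copies of $S_0$. Each copy carries its own mappings $\eta_i$, extended by zero to the other copies. For $\boldsymbol\mu=(\mu^1,\dots,\mu^m)\in\mathcal H^m$, place $p_{\mu^j}$ on the $j$th copy and divide by the constant total mass. Denote the result by $P_{\boldsymbol\mu}$.

Define the positive rationals $\nu(z)$ by $\ln\nu(z)=L_z(P_{(\mathbf 1,\dots,\mathbf 1)})$. By Lemma 5(i), for $z$ in the $j$th copy,
$$L_z(P_{\boldsymbol\mu})-\ln\nu(z)=L_z(p_{\mu^j})-L_z(p_{\mathbf 1}).$$
Hence, Lemma 5(ii) yields (8) for $\boldsymbol\mu\in\mathcal N^m$, with a new $\gamma$.

Let $\mathcal L$ consist of the $P_{\boldsymbol\mu}$ with $(y(\boldsymbol\mu),q(\boldsymbol\mu))\in C$, where $y$ and $q$ act componentwise. Choose an open set $W\subseteq\mathbb R^m$ with $W\cap Y(C)=\sigma(X)$. Let $\mathcal O\subseteq\mathcal L$ be given by $\boldsymbol\mu\in\mathcal N^m$ and $y(\boldsymbol\mu)\in W$. By Lemma 5(iii),
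$$\Gamma_0=\bigl\{P_{(\mu_{y_1},\dots,\mu_{y_m})}\colon y\in\sigma(X)\bigr\}.$$
Lemma 6 applies. The set $\Gamma=\iota\Gamma_0$ consists of local maximizers with a common value $I_0$, and $I<I_0$ elsewhere in a neighborhood. By Lemma 1 and continuity, a smaller neighborhood $\mathcal V$ contains no further local maximizers.

The displayed parametrization of $\Gamma$ by $X$ is rational, with no poles. The mapping $\boldsymbol\mu\mapsto\iota P_{\boldsymbol\mu}$ is rational affine and injective, and $x_j=y(\mu^j)/\varepsilon$ for $j\le k$. Hence, $\Gamma$ represents $X$. ∎

*Proof of Corollary 1:* If $\alpha$ is a real algebraic number, then $\{\alpha\}$ is an algebraic piece. The pm representing it is a strict local maximizer, and its probabilities generate $\mathbb Q(\alpha)$.

By the Nash–Tognoli theorem, a closed smooth manifold is diffeomorphic to a compact real algebraic set [5, Ch. 14]. By semialgebraic triviality and the transfer principle [5, Chs. 9 and 5], the coefficients of its equations can be made real algebraic without changing the topological type. They then lie in some $\mathbb Q(\alpha)$. Replace $\alpha$ by a new variable subject to its minimal polynomial. The part of the zero set where this variable equals $\alpha$ is an algebraic piece. The set $\Gamma$ representing it is connected, compact and relatively open among the local maximizers, so it is a component. ∎

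Theorems 2 and 3 share the following construction.

**Lemma 7.** *Given rational inequalities for a possibly empty polytope $C\subseteq[-\frac14,\frac14]^{2m}$, a mapping $f$ can be computed in polynomial time such that the maximum in* (A) *is at most $\ln3$. Equality holds if and only if $Y(C)\ne\emptyset$, and then the global maximizers represent $Y(C)$.*

*Proof:* For real $t,y,q$ consider the vector with zero sum
$$G(t,y,q)=\Bigl(\tfrac{t+y}2,\tfrac{t+y}2,\tfrac{t-y}2,\tfrac{t-y}2,\ -\tfrac{t+2y+q}4,-\tfrac{t-q}4,-\tfrac{t-q}4,-\tfrac{t-2y+q}4,\ -t\Bigr).$$
Suppose that $t=1$ and that the fifth to eighth entries are negative, as they are for $|y|,|q|\le0.3$. Their absolute values form a $2\times2$ table with both marginals $(1\pm y)/2$, and $\overline D(G)$ is minus its mutual information. Thus,
$$\overline D(G(1,y,q))\le0,\quad\text{with equality if and only if } q=y^2.\tag{11}$$

For $t\ge0$ put $e=(|y|-t/4)^++(|q|-t/4)^+$. There is an absolute constant $c$ such that
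$$|\overline D(G)|\le c\,(t+e)\qquad\text{and}\qquad\overline D(G)\le c\,e.\tag{12}$$
The first bound follows from continuity and homogeneity. After enlarging $c$, it implies the second for $e\ge t/20$. For $t=1$ and $e<1/20$, use (11) on the square $|y|,|q|\le\frac14$ and the Lipschitz continuity on the square $|y|,|q|\le0.3$. Fix an integer $\kappa>c/\ln2$.

Write $C$ as $\ell_1,\dots,\ell_s\ge0$. Include the $4m$ functions $\frac14\pm y_j$ and $\frac14\pm q_j$, and scale the others to be at most $1$ on the cube. Homogenize them to linear forms in $(t,y,q)\in\mathbb R^{1+2m}$. With $\omega=2m+\kappa s$, let $u(t,y,q)$ be the concatenation of the blocks
$$G(t,y_j,q_j),\qquad\kappa\,(\ell_i,\,-\ell_i,\,t-\ell_i,\,\ell_i-t),\qquad\omega t\,\bigl(1,-\tfrac14,-\tfrac14,-\tfrac14,-\tfrac14\bigr),$$
for $j\le m$ and $i\le s$. These vectors form a rational space $\mathcal K_f$, and $f$ is found by linear algebra.

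The function $F(u)=\overline D(u)-u^+(Z)\ln2$ is additive over the blocks. Let $t\ge0$, and let $\rho$ be the sum of the distances of the $\ell_i$ from $[0,t]$. The first $m$ blocks have positive mass at least $2t$ each. The next $s$ blocks have $\overline D=0$ and total positive mass $\kappa(st+2\rho)$. The last block has $\overline D=2\omega t\ln2$ and positive mass $\omega t$. Hence,
$$F(u)\le\sum\nolimits_j\overline D(G(t,y_j,q_j))-2\kappa\rho\ln2,$$
with equality when $\rho=0$.

The numbers $e$ of the first $m$ blocks sum to at most $\rho$. By (12), $F(u)<0$ if $\rho>0$. If $\rho=0$ and $u\ne0$, then $t>0$, and it can be assumed that $t=1$. In this case $\rho=0$ means $(y,q)\in C$, and (11) gives $F(u)\le0$ with equality exactly for $q=y^2$. The remaining vectors of $\mathcal K_f$ are $-u$ with $t>0$. For these, (12) and $s\ge m$ give
$$F(-u)\le c\,(mt+\rho)-\kappa(st+2\rho)\ln2<0.$$

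Therefore, $\overline D\le\ln2$ on $\mathcal U_f$, with equality precisely at $u(1,y,y^2)/(2\omega)$, $y\in Y(C)$. The positive parts of these measures depend continuously on $y$ and determine $y$ affinely. The assertion follows from the correspondence between (A) and (B). ∎

*Proof of Theorem 2:* Take $C$ from Lemma 2 with $\delta=\frac14$ and intersect it with the cube. Lemma 7 provides a kernel $\mathcal K_1$ whose global maximizers in (A) represent $X$, with the maximum $\ln2$ in (B). It remains to remove the other critical measures.

Let $\Lambda$ be the set of values of $\overline D$ at the measures satisfying (B₁) for $\mathcal K_1$. It is finite by Lemma 1, and $\Lambda=-\Lambda$. Choose a rational $\theta\in(0,1)$ such that $\theta\ln2$ exceeds all elements of $\Lambda$ other than $\ln2$. On five new points, let $\mathcal K_0$ be spanned by
$$v_0=\bigl(\theta,\,-\tfrac\theta2,\,-\tfrac\theta2,\,1-\theta,\,\theta-1\bigr).$$
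Here $v_0^+$ is a pm and $\overline D(v_0)=\theta\ln2$. Since $\overline D$ and the positive mass are additive, $\mathcal K_1\oplus\mathcal K_0$ has the same global maximizers as $\mathcal K_1$.

Let $u=u_1+u_0$ be critical for $\mathcal K_1\oplus\mathcal K_0$, with the value $d$. If $u_i\ne0$, then (B₁) with $v=u_i$ shows that the normalized $u_i$ has the value $d$. It then inherits (B₁) within $\mathcal K_i$. Hence, $u_1\ne0$ implies $d\in\Lambda$, and $u_0\ne0$ implies $d=\pm\theta\ln2\notin\Lambda$. Exactly one of the two parts is thus nonzero.

If $u_1=0$, then (B₀′) with $v\in\mathcal K_1$ gives $d\ge\ln2$, a contradiction. So $u_0=0$, and (B₀′) with $v=v_0$ g
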